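\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Deterministic calibration against steep tests:\\ a polylogarithmic horizon and its exact exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many rounds a deterministic forecaster needs to become calibrated on an adversarial binary sequence. Such a forecaster cannot pass all bounded calibration tests, but Kakade and Foster (2004) showed that it can pass all $L$-Lipschitz ones. The best known forecasters reach error $\epsilon$ after $O(L/\epsilon^2)$ rounds, and the optimal dependence on $L$ has remained unknown. We show that it is polylogarithmic, and we find the exponent. Let $\rho_k=1/(2^{k+2}-2)$, which gives the sequence $\frac12,\frac16,\frac1{14},\frac1{30},\dots$. For every fixed $\epsilon\in(\rho_k,\rho_{k-1})$, the optimal number of rounds is $\Theta((\log L)^k)$. We also determine its logarithm up to a universal constant factor, jointly in $\epsilon$ and $L$. As a consequence, vanishing error after $T$ rounds is possible if and only if $\log L=T^{o(1)}$; the earlier guarantee required $L=o(T)$. The same exponents govern classical calibration when the forecaster may randomize only inside an announced window of width $1/L$.
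\end{abstract}

\section{Introduction}
Probability forecasts are usually published before the events that they describe, and whoever influences those events can read them. A guarantee that depends on hiding a random draw says little in this situation. It is therefore useful to know what a forecaster can promise when nothing is hidden.

We study this question for calibration \citep{dawid1982}, the requirement that events assigned probability $p$ occur about a fraction $p$ of the time. Hidden randomization makes calibration achievable on every sequence \citep{fv1998}. Without it, nature wins by producing a one exactly when the forecast is at most $1/2$ \citep{oakes1985,dawid1985}. The test that exposes the forecaster in this example is discontinuous, and \citet{kf2004} proved that the obstruction disappears for Lipschitz tests. We determine how one situation turns into the other as the tests get steeper.

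\subsection{Calibration games and weak calibration}

\noindent
\begin{minipage}[t]{0.47\linewidth}
\fbox{\parbox{0.94\linewidth}{
\begin{center}\textbf{Game I (visible forecasts)}\end{center}
In round $t=1,2,\dots$
\begin{itemize}[leftmargin=5mm]
\item Forecaster announces $p_t\in[0,1]$.
\item Nature sees $p_t$ and chooses $y_t\in\{0,1\}$.
\end{itemize}}}
\end{minipage}\hfill
\begin{minipage}[t]{0.5\linewidth}
\fbox{\parbox{0.94\linewidth}{
\begin{center}\textbf{Game II (two choices)}\end{center}
In round $t=1,2,\dots$
\begin{itemize}[leftmargin=5mm]
\item Forecaster announces $p_{t0}\le p_{t1}$ in $[0,1]$, at most $w$ apart.
\item Nature sees both and chooses $y_t$.
\item The judged forecast is $q_t=p_{t\,y_t}$.
\end{itemize}}}
\end{minipage}

\medskip
Our subject is Game I. Game II is due to \citet{gr2022}, and serves as an intermediate step in our upper bound.

For $L\ge1$, let $\mathcal F_L$ be the set of $L$-Lipschitz functions from $[0,1]$ to $[-1,1]$. The weak calibration error and the classical $\ell_1$ calibration error of forecasts $p=(p_t)$ are
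\[
\CE^L_T(p):=\sup_{f\in\mathcal F_L}\frac1T\sum_{t=1}^Tf(p_t)(y_t-p_t),
\qquad
\CE_T(p):=\frac1T\sum_{v}\Big|\sum_{t\le T:\,p_t=v}(y_t-v)\Big|.
\]
For $f\in\mathcal F_L$, the map $v\mapsto f(v)(y-v)$ is $(L+1)$-Lipschitz. Hence any two forecast sequences satisfy
\begin{equation}\label{eq:compare}
\CE_T^L(p)\le \CE_T(q)+(L+1)\max_{t\le T}|p_t-q_t|.
\end{equation}

Let $V(T,L)$ be the infimum, over deterministic forecasters in Game I, of the worst-case value of $\CE_T^L$. Let the \emph{horizon} $T_0(\epsilon,L)$ be the least $T_0$ for which some deterministic forecaster guarantees $\CE_T^L\le\epsilon$ for all $T\ge T_0$ and all outcomes. Up to the normalization of the tests, this is the horizon in the definition of $(\epsilon,L)$-weak calibration by \citet{fh2018}. All logarithms are natural, $[N]=\{1,\dots,N\}$, and $a^\pm=\max(\pm a,0)$.

\subsection{Related work and our contributions}
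\citet{kf2004} and \citet{fh2018} established that deterministic weak calibration is possible. The best quantitative bound that we know of is
\begin{equation}\label{eq:old}
V(T,L)=O\big(\sqrt{L/T}\big),\qquad T_0(\epsilon,L)=O(L/\epsilon^2).
\end{equation}
It follows from defensive forecasting \citep{vovk2007} with the kernel $e^{-L|p-p'|}$. It also follows from the predictor of \citet{acrs2025}, which stays close to a well-calibrated sequence for Game II, together with \eqref{eq:compare}. The case $L=1$ is the smooth calibration error \citep{bghn2023,qz2024}, for which \citet{jg2026} recently proved that the order $T^{-1/2}$ is optimal. The dependence on $L$ has remained undetermined: \eqref{eq:old} is vacuous for $L\ge T$, while the direct bisection version of the impossibility argument needs $L=2^{\Omega(T)}$.

We close this gap. Define
\[
\rho_k:=\frac1{2^{k+2}-2},\qquad k=0,1,2,\dots
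\]
Our upper bound (Theorem~\ref{thm:upper}) and lower bound (Theorem~\ref{thm:lower}) together show that, as $L\to\infty$,
\begin{equation}\label{eq:main}
T_0(\epsilon,L)=\Theta_\epsilon\big((\log L)^k\big)\qquad\text{whenever }\rho_k<\epsilon<\rho_{k-1}.
\end{equation}
Thus the minimax error descends a staircase. It is about $1/2$ until time $\log L$, about $1/6$ until time $(\log L)^2$, about $1/14$ until time $(\log L)^3$, and so on. With universal constants, for all $\epsilon\le1/16$ and $L\ge1$, we also prove
\begin{equation}\label{eq:uniform}
\log T_0(\epsilon,L)=\Theta\left(\log\frac1\epsilon\cdot\log\Big(e+\frac{\log L}{\log(1/\epsilon)}\Big)\right).
\end{equation}
In particular, the error can be made polynomially small in $T$ when $L=T^A$, for every fixed $A$.

Our proofs draw on two lines of work. The first is the use of a sign change between adjacent grid points \citep{foster1999}, with the outcome selecting which of the two points is judged \citep{gr2022,acrs2025}. The second is the sign-preservation game, which \citet{qv2021} introduced to study \emph{randomized} calibration and which \citet{dagan2025} used to beat the cumulative error $T^{2/3}$. We work with a priced variant of that game. \citet{zou2026} found that the fraction of preserved signs tends to $2^{-k}$ between consecutive logarithmic scales, and Lemma~\ref{lem:time} yields the counterpart of that upper bound for our variant. A related quantity, built from geometric means of survival probabilities, appears in \citet{osc2026}. Lemma~\ref{lem:space} follows the pattern of the recursion of \citet{dagan2025}, which also uses doubling and a bias between the two signs.

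The main new step is Lemma~\ref{lem:transfer}. It converts any strategy for the priced game into a forecaster that hides nothing, and it is tight enough to give the constants $\rho_k$. The only outside result that our proofs invoke is the regret bound for exponential weights.

\begin{remark}[Classical calibration with narrow windows]
Statement \eqref{eq:main} also holds for the classical error $\CE_T$ in two other models, with $1/w$ in place of $L$. One is Game II. The other is the almost deterministic forecasting of \citet{fh2021}, in which the forecaster randomizes inside an announced window of width $w$. See Appendix~\ref{app:windows}.
\end{remark}

\textbf{Organization.} Section~\ref{sec:motivation} discusses the role of $L$ and the intuition for our forecaster. Section~\ref{sec:upper} gives the algorithm and the upper bounds. Section~\ref{sec:lower} proves the lower bound and deduces \eqref{eq:main} and \eqref{eq:uniform}. Section~\ref{sec:summary} lists the remaining questions.

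\section{Motivation for steep tests}\label{sec:motivation}

\subsection{The Lipschitz constant as the precision of the user}
A user who acts when the forecast crosses a threshold cares about a discontinuous test. Lipschitz tests model users who cannot separate forecasts much closer than $1/L$, that is, users who read about $b=\log_2L$ bits of each forecast. On this scale, \eqref{eq:old} asks for $2^b$ rounds, whereas a forecaster with hidden randomness needs a number of rounds that does not depend on $b$. By \eqref{eq:main}, the true cost of publishing the forecast is polynomial in $b$, with a degree that grows like $\log_2(1/\epsilon)$.

\subsection{Errors that get repaid}
A forecaster with hidden randomness can use a coarse grid. A visible forecaster cannot, since nature then places a threshold between two grid points and answers one below it and zero above it. On a fine grid, the usual analysis pays a constant for every grid point, and this is the source of the factor $L$ in \eqref{eq:old}.

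Our forecaster uses a fine grid but visits few of its points. It keeps all positive cumulative errors to the left of all negative ones, so nature can move the boundary between them only by repaying the errors that it crosses. The forecaster then tries to incur new errors at points that will be crossed. Each additional time scale on which it tracks the boundary halves the fraction of errors that are never repaid, and lengthens the horizon by a factor of order $\log L$.

\section{Main results: algorithm and analysis}\label{sec:upper}
The forecaster simulates the following game between a \emph{pointer} and a \emph{pricer}.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\begin{center}\textbf{Token game on $N$ cells}\end{center}
In each move:
\begin{itemize}
\item Pointer names a cell $z\in[N]$, and pricer replies with a price $\lambda>0$.
\item Pointer names a sign $\sigma\in\{+1,-1\}$. A token with sign $\sigma$ and worth $\lambda^\sigma$ is placed at $z$.
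\item The \emph{cut} $\theta=z+\sigma/2$ deletes all positive tokens to its right and all negative tokens to its left.
\end{itemize}}}

\medskip
A cell may hold many tokens. A token is \emph{live} until it is deleted. Let $W(N,\tau)$ be the least number such that some deterministic pricer keeps the total worth of the live tokens at most $W(N,\tau)$ throughout the first $\tau$ moves. The constant price $1$ shows that $W(N,\tau)\le\tau$. An optimal pricer exists by compactness, because there are finitely many pointer histories and prices outside $[1/\tau,\tau]$ are never useful. Clearly $W$ is nondecreasing in $N$.

The \emph{restarted pricer} runs a fresh optimal pricer on each block of $\tau$ moves. A live token is also live in the game formed by its own block. So after any number $n$ of moves,
\begin{equation}\label{eq:restart}
\text{total worth of the live tokens}\le\lceil n/\tau\rceil\,W(N,\tau).
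\end{equation}

\subsection{Forecasting algorithm}
The parameters are integers $N\ge2$ and $\tau\ge1$, and reals $\rho\in(0,1/2]$ and $H\ge1$. For $z\in[N]$, define
\begin{align*}
\text{(grid point)}\quad&M_z=(z-1)/(N-1),\\
\text{(current balance)}\quad&b_z=\textstyle\sum_{s:\,q_s=M_z}(y_s-M_z),\\
\text{(token size)}\quad&h_z=4HM_z(1-M_z)\le H,\\
\text{(weights)}\quad&\alpha_z=4(1-M_z)(M_z+\rho),\qquad\beta_z=4M_z(1-M_z+\rho).
\end{align*}
A cell is \emph{positive} or \emph{negative} if its balance is. Cell $1$ is never negative and cell $N$ is never positive. The balances are \emph{sorted} if every positive cell lies to the left of every negative cell.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\begin{center}\textbf{Sorted-Cal}\end{center}
Time is divided into epochs. Each completed epoch produces one move against the restarted pricer. An epoch runs as follows.
\begin{enumerate}
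\item Let $\lambda(z)$ be the price that the pricer would name if the next cell were $z$. Give $z$ the \emph{label} $+$ if $\alpha_z/\lambda(z)\le\beta_z\lambda(z)$, and the label $-$ otherwise.
\item Let $l$ be the largest positive cell labeled $-$, or $1$ if there is none. Let $r$ be the smallest negative cell labeled $+$, or $N$ if there is none. Fix $x$ with $l\le x<r$ such that $x$ is labeled $-$ and $x+1$ is labeled $+$.
\item The \emph{load} of $z$ is $b_z^+$ if $z>x$, and $b_z^-$ if $z\le x$. A cell is \emph{active} while its load is nonzero. The \emph{leader} is the active cell farthest from $x+\frac12$. In each round:
\begin{itemize}
\item[(A)] if there is a leader $z$, announce $(M_z,M_z)$;
\item[(B)] otherwise, announce $(M_x,M_{x+1})$.
\end{itemize}
\item End the epoch as soon as the load of an active cell $z$ exceeds its value at the start of the epoch by at least $h_z$. Name the cell $z$, and then the sign of $b_z$, in the token game.
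\end{enumerate}
To play Game I, simulate the above and announce the lower endpoint $p_t=p_{t0}$.}}

\medskip
Cell $1$ is always labeled $-$, since $\beta_1=0<\alpha_1$. Cell $N$ is always labeled $+$, since $\alpha_N=0$. If the balances are sorted, then $l<r$, and these two cells are labeled $-$ and $+$. So the index $x$ exists. Sortedness also puts all active cells on one side of $x+\frac12$, so the leader is unique. Lemma~\ref{lem:epoch} shows that sortedness is maintained.

By the AM--GM inequality, $\alpha_z\beta_z\le(1+2\rho)^2$. The smaller of $\alpha_z/\lambda(z)$ and $\beta_z\lambda(z)$ is thus at most $1+2\rho$, and therefore
\begin{equation}\label{eq:labels}
\text{label }+\ \Longrightarrow\ \alpha_z\le(1+2\rho)\lambda(z),
\qquad
\text{label }-\ \Longrightarrow\ \beta_z\le(1+2\rho)/\lambda(z).
\end{equation}

\subsection{Analysis of Sorted-Cal}

\begin{theorem}\label{thm:upper}
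With suitable parameters, Sorted-Cal shows the following.
\begin{enumerate}[label=(\alph*)]
\item For every integer $k\ge1$ and every $\epsilon>\rho_k$, there is a constant $C$ such that $T_0(\epsilon,L)\le C(\log L)^k$ for all $L\ge2$.
\item For $\epsilon\le1/16$ and $L\ge1$, put $\kappa=\log(1/\epsilon)$ and $R=e+(\log L)/\kappa$. Then $\log T_0(\epsilon,L)=O(\kappa\log R)$, with a universal constant.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemmas~\ref{lem:transfer}, \ref{lem:time} and~\ref{lem:space}, which are proved below. Define
\begin{equation}\label{eq:Delta}
\Delta:=H\Big(4\rho-(1+2\rho)\frac{W(N,\tau)}{\tau}\Big)-3.
\end{equation}
If $\Delta\ge0$, then Lemma~\ref{lem:transfer} and \eqref{eq:compare} give, for all $T$ and all outcomes,
\begin{equation}\label{eq:master}
\CE_T^L(p)\le\rho+\frac{L+1}{N-1}+\frac{5H\tau}{T}.
\end{equation}

(a) Fix $\rho$ with $\rho_k<\rho<\min(\epsilon,1/2)$. The function $4\rho/(1+2\rho)$ is increasing and equals $2^{-k}$ at $\rho_k$. So there is $\gamma\in(0,1]$ with
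\[
c:=4\rho-(1+2\rho)(\tfrac12+2\gamma)^k>0.
\]
Take any constant $H\ge\max(1,3/c)$, and set
\[
\eta=\frac{\epsilon-\rho}2,\qquad N=\Big\lceil\frac{L+1}\eta\Big\rceil+1,\qquad m=\lceil\gamma^{-3}\log(N+1)\rceil,\qquad\tau=m^k.
\]
Starting from $W(N,1)\le1$, we apply Lemma~\ref{lem:time} $k$ times to get $W(N,\tau)\le(\frac12+2\gamma)^k\tau$. Hence $\Delta\ge cH-3\ge0$. By \eqref{eq:master}, the error is at most $\epsilon$ once $T\ge5Hm^k/\eta$, and $m=O(\log L)$.

(b) Set $\rho=\epsilon/3$, $H=2/\rho$ and $N=\lceil3(L+1)/\epsilon\rceil+1$, so that $\log N=O(\kappa R)$. It suffices to find $\tau=e^{O(\kappa\log R)}$ with $W(N,\tau)\le\rho\tau$. Indeed, we then have $\Delta\ge1$, and the right side of \eqref{eq:master} is at most $\epsilon$ for $T\ge15H\tau/\epsilon$.

We first treat $G=\lceil e^{R^2}\rceil$ cells. Let $m=\lceil512\log(G+1)\rceil$ and $\nu=\log(4/3)/(2\log m)$, so that $1/\nu=O(\log R)$. Lemma~\ref{lem:time} with $\gamma=1/8$ gives $W(G,m^i)\le(3m/4)^i$. For $m^i\le\tau<m^{i+1}$, restarting as in \eqref{eq:restart} gives
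\[
W(G,\tau)\le2\tau(3/4)^i\le3\tau^{1-2\nu}.
\]
Now suppose that $W(N',\tau)\le A\tau^{1-\nu}$ for all $\tau$. By Lemma~\ref{lem:space} and the inequality $1-2^{-\nu}\ge\nu/2$,
\[
W(GN',\tau)\le2\sum_{i\ge0:\,2^i\le\tau}A2^{i(1-\nu)}\cdot3\Big(\frac\tau{2^i}\Big)^{1-2\nu}
=6A\tau^{1-\nu}\sum_{i\ge0:\,2^i\le\tau}\Big(\frac{2^i}\tau\Big)^{\nu}\le\frac{12}\nu A\tau^{1-\nu}.
\]
By induction, $W(G^j,\tau)\le3(12/\nu)^{j-1}\tau^{1-\nu}$ for all $j\ge1$. Take $j=\lceil\log N/\log G\rceil$. Then $j-1=O(\kappa/R)$ and $\log(12/\nu)=O(R)$, so $W(N,\tau)\le e^{O(\kappa)}\tau^{1-\nu}$. This is at most $\rho\tau$ for some $\tau=e^{O(\kappa/\nu)}=e^{O(\kappa\log R)}$.
\end{proof}

\begin{lemma}\label{lem:epoch}
The following hold at all times during an epoch of Sorted-Cal.
\begin{enumerate}[label=(\roman*)]
\item The balances are sorted.
\item Only $x$ and $x+1$ can change from inactive to active. The label of an active cell is the sign of its balance.
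\item If $z$ is not the current leader, then $b_z^+\le\max(1,\bar b_z^+)$ and $b_z^-\le\max(1,\bar b_z^-)$, where $\bar b_z$ is its balance at the start of the epoch.
\item The cell $z$ that ends the epoch is the leader. It satisfies $0<M_z<1$, and its load has grown by an amount in $[h_z,h_z+1]$. The resulting cut has all positive cells on its left and all negative cells on its right.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) All balances are initially zero, and each round changes at most one of them. In case (A), the judged cell is the rightmost positive cell or the leftmost negative cell. In case (B), the judged cell is $x$ or $x+1$, all positive cells are at most $x$, and all negative cells are at least $x+1$. In both cases, every other positive cell is left of the judged cell and every other negative cell is right of it. So the balances stay sorted, whatever the new value is.

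(ii) In case (A) the judged cell is already active, which gives the first claim. A cell $z>x$ that is active at the start of the epoch is positive and exceeds $l$, so it is labeled $+$. Similarly, an initially active $z\le x$ is negative and less than $r$, so it is labeled $-$. The cells $x$ and $x+1$ have the required labels by step 2.

(iii) We bound $b_z^+$; the argument for $b_z^-$ is symmetric. First let $z\le x$. In case (B) this cell can be judged only when $y_t=0$. So its balance increases only in case (A), from a negative value to a value at most $1$. Next let $z>x$ and $b_z>0$. Then $z$ is active, so the leader is some $z^*>z\ge x+1$. By (ii), $z^*$ has been active since the epoch began. Thus $z$ has not been judged in this epoch, and $b_z=\bar b_z$.

(iv) Cells $1$ and $N$ are never active, so $0<M_z<1$ and $h_z>0$. The cell $z$ must have been judged in the last round. It was either the leader already, or it has just become the only active cell. One round changes a load by at most $1$. Finally, a positive leader is the rightmost positive cell and a negative leader is the leftmost negative cell, so the claim about the cut follows from (i).
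\end{proof}

\begin{lemma}\label{lem:transfer}
Suppose that Sorted-Cal has completed $n$ epochs after $T$ rounds. Then its announcements have involved at most $2(n+1)$ grid points and, with $\Delta$ as in \eqref{eq:Delta},
\[
T\cdot\CE_T(q)=\sum_z|b_z|\le\rho T-\Delta n+5H\tau.
\]
\end{lemma}

\begin{proof}
A leader has nonzero balance, so it has been judged before. Hence every cell that is used first appears as $x$ or $x+1$ in some epoch, which proves the first claim.

Let $J_z$ be the number of tokens ever placed at $z$, so that $\sum_zJ_z=n$. Let $S_z^+$ and $S_z^-$ count the live positive and negative tokens at $z$. By Lemma~\ref{lem:epoch}(iv),
\begin{equation}\label{eq:death}
\text{a token at $z$ with sign $\sigma$ is deleted only at a time when $\sigma b_z\le0$.}
\end{equation}

\emph{Step 1: live tokens account for the error.} We claim that at the end of every epoch,
\[
b_z^+\le1+(h_z+1)S_z^+\qquad\text{and}\qquad b_z^-\le1+(h_z+1)S_z^-.
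\]
We prove the first inequality by induction over epochs; the second is symmetric. Assume that $b_z>0$, as otherwise there is nothing to prove. By \eqref{eq:death}, the new cut deletes no positive token at $z$. If $z$ is not the leader, the claim follows from Lemma~\ref{lem:epoch}(iii). If it is, then $b_z^+$ has grown by at most $h_z+1$ and $S_z^+$ has grown by one.

In an unfinished epoch, Lemma~\ref{lem:epoch}(iii) preserves these inequalities for every cell but the leader, whose load has grown by less than $H$. We sum over the at most $2(n+1)$ cells in use. Since there are at most $n$ live tokens,
\begin{equation}\label{eq:error}
\sum_z|b_z|\le3n+2+H+\sum_zh_z(S_z^++S_z^-).
\end{equation}

\emph{Step 2: placing and deleting tokens takes time.} Fix $z$ with $J_z>0$. Let $n_{z0}$ and $n_{z1}$ count the rounds judged at $z$ with outcomes $0$ and $1$. The total downward movement of $b_z$ is $M_zn_{z0}$. It equals the total upward movement of $b_z^-$ plus the total downward movement of $b_z^+$.

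Each negative token at $z$ comes from its own epoch, in which $b_z^-$ rose by at least $h_z$. Likewise, each positive token comes from an epoch in which $b_z^+$ rose by at least $h_z$. At the last time that a positive token at $z$ is deleted, we have $b_z^+=0$ by \eqref{eq:death}, so all earlier rises of $b_z^+$ have been undone. Thus every token at $z$, except for the live positive ones, accounts for a separate downward movement of at least $h_z$. This and the symmetric argument give
\[
M_zn_{z0}\ge h_z(J_z-S_z^+),\qquad(1-M_z)n_{z1}\ge h_z(J_z-S_z^-).
\]
Substituting $h_z=4HM_z(1-M_z)$ and summing over $z$, we obtain
\begin{equation}\label{eq:time}
T\ge4Hn-4H\sum_z\big((1-M_z)S_z^++M_zS_z^-\big).
\end{equation}

\emph{Step 3: combining the bounds.} Subtract $\rho$ times \eqref{eq:time} from \eqref{eq:error}. By the definition of $\alpha_z$ and $\beta_z$,
\[
\sum_z|b_z|-\rho T\le(3-4\rho H)n+2+H+H\sum_z(\alpha_zS_z^++\beta_zS_z^-).
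\]
By Lemma~\ref{lem:epoch}(ii), the sign of each token is the label that its cell had in that epoch. So \eqref{eq:labels} bounds the last sum by $1+2\rho$ times the total worth of the live tokens. By \eqref{eq:restart}, that worth is at most $(n/\tau+1)W(N,\tau)$. The right side is therefore at most $-\Delta n+2+H+2HW(N,\tau)\le-\Delta n+5H\tau$.
\end{proof}

\subsection{Two bounds for the token game}
We use the following guarantee for exponential weights \citep[Theorem 2.2]{cbl2006}. Suppose that there are $K$ experts and at most $m$ rounds, and that the gains $g_i$ lie in $[0,D]$. Then one can choose distributions $\pi_i$ over the experts, each depending only on $g_1,\dots,g_{i-1}$, such that for every sequence of gains and every expert $\theta$,
\begin{equation}\label{eq:hedge}
\sum_ig_i(\theta)\le\sum_i\E_{\theta'\sim\pi_i}\,g_i(\theta')+D\sqrt{(m/2)\log K}.
\end{equation}

\begin{lemma}\label{lem:time}
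Let $\gamma\in(0,1]$, and let $m\ge\gamma^{-3}\log(N+1)$ be an integer. Then
\[
W(N,m\tau)\le(\tfrac12+2\gamma)\,m\,W(N,\tau).
\]
\end{lemma}

\begin{proof}
Write $W=W(N,\tau)$ and split the moves into $m$ blocks of length $\tau$. We run exponential weights with one round per block, and with the $N+1$ possible cuts as experts. In block $i$, set
\[
u_i(z)=\pi_i(\{\theta:\theta>z\}),\qquad\mu_i(z)=\sqrt{\frac{1-u_i(z)+\gamma}{u_i(z)+\gamma}}.
\]
Run a fresh optimal pricer in the block. When it names $\lambda$ at cell $z$, name the price $\lambda\mu_i(z)$.

Let $g_i(\theta)$ be the total worth of the tokens that were placed in block $i$, are live at the end of that block, and would not be deleted by the cut $\theta$. If the game stops inside a block, we regard the block as ending there. Under the fresh pricer's own prices, the tokens of the block that are live at its end are worth at most $W$ in total. Our prices multiply the worth of a positive token at $z$ by $\mu_i(z)$, and that of a negative token by $1/\mu_i(z)$. Both factors are at most $\sqrt{2/\gamma}$, so $0\le g_i\le W\sqrt{2/\gamma}$.

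A cut drawn from $\pi_i$ spares a positive token at $z$ with probability $u=u_i(z)$, and a negative one with probability $1-u$. Moreover,
\[
\max\Big(u\mu_i(z),\ \frac{1-u}{\mu_i(z)}\Big)\le\sqrt{(u+\gamma)(1-u+\gamma)}\le\tfrac12+\gamma.
\]
Hence $\E_{\theta\sim\pi_i}\,g_i(\theta)\le(\frac12+\gamma)W$.

Let $\theta^*$ be the last cut made before the game stops. Every live token is spared by $\theta^*$, and was live at the end of its own block. By \eqref{eq:hedge}, the total worth of the live tokens is at most
\[
\sum_ig_i(\theta^*)\le(\tfrac12+\gamma)mW+W\sqrt{m\log(N+1)/\gamma}\le(\tfrac12+2\gamma)mW.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:space}
For all positive integers $G$, $N'$ and $\tau$,
\[
W(GN',\tau)\le2\sum_{i\ge0:\,2^i\le\tau}W(N',2^i)\,W(G,\lfloor\tau/2^i\rfloor).
\]
\end{lemma}

\begin{proof}
Split the cells into $G$ groups of $N'$ consecutive cells. A \emph{visit} is a maximal run of consecutive moves in one group. Its sign is $+$ if the next visit is to a group further right, and $-$ if it is to a group further left. \emph{Piece} $i$ of a visit consists of those of its moves that are numbered $2^i,\dots,2^{i+1}-1$. At most $\lfloor\tau/2^i\rfloor$ visits have a nonempty piece $i$.

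For each $i$, keep one optimal pricer $O_i$ for $G$ cells and $\lfloor\tau/2^i\rfloor$ moves. When piece $i$ of a visit to group $Z$ begins, name $Z$ to $O_i$ and receive a price $\Lambda$. During the piece, run a fresh optimal pricer for $N'$ cells and $2^i$ moves on the group, and multiply its prices by $\Lambda$. When the next visit begins, the sign of the finished visit becomes known. Report it to each $O_i$ that was used in that visit, before naming any new group.

Stop the game at any time. To bound the live positive tokens, give the last visit the sign $+$. Consider a live positive token at a cell $z$ in group $Z$, placed during piece $i$ of some visit. All later cuts exceed $z$. So all later cells are at least $z$, and all later visits are to groups $Z'\ge Z$. It follows that this visit, and every later visit to $Z$, has the sign $+$. In the game played by $O_i$, the token of this piece is therefore positive and all later cuts exceed $Z$, so it is live. Its worth is the price $\Lambda$ of the piece.

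The live positive tokens of that piece are also live in the fresh pricer's game, so their total worth is at most $\Lambda W(N',2^i)$. Summing over pieces, the live positive tokens are worth at most $\sum_iW(N',2^i)W(G,\lfloor\tau/2^i\rfloor)$. Giving the last visit the sign $-$ yields the same bound for the negative tokens, with $1/\Lambda$ in place of $\Lambda$.
\end{proof}

\section{A matching lower bound for visible forecasts}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $k,d\ge0$ and $B\ge1$ be integers, and let $\delta\in(0,1/2)$. Suppose that
\[
T\le B\sum_{i=0}^k\binom di\qquad\text{and}\qquad L\ge\frac{4\cdot3^{d+B}}\delta.
\]
Then nature has a randomized strategy in Game I against which every forecaster, deterministic or randomized, has $\E\,\CE_T^L(p)\ge(1-2\delta)\rho_k$. In particular, $V(T,L)\ge(1-2\delta)\rho_k$.
\end{theorem}

\subsection{Nature's strategy}
The procedure $\mathsf{List}(I,d,k)$ outputs a random sequence of subintervals of an interval $I$. If $d=0$ or $k=0$, it outputs $I$ alone. Otherwise, it has two stages:
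\begin{enumerate}
\item Run $\mathsf{List}(I',d-1,k-1)$, where $I'$ is the middle third of $I$.
\item Toss a fair coin to choose the left or the right third $I''$ of $I$, and run $\mathsf{List}(I'',d-1,k)$.
\end{enumerate}
By Pascal's rule, it outputs $\sum_{i\le k}\binom di$ intervals. Each has length at least $3^{-d}|I|$.

Nature runs the procedure on $I=[\frac12-\delta,\frac12+\delta]$, and tosses each coin only when it is needed. It spends a block of $B$ rounds on each output interval, stopping at time $T$. Within a block it keeps a current interval, which is initially the output interval. If $p_t$ is at most the midpoint of the current interval, nature plays $y_t=1$ and keeps the right third. Otherwise it plays $y_t=0$ and keeps the left third.

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\xi_i$ be the midpoint of the interval that remains after block $i$, and let $\zeta=\delta3^{-d-B}$. At the start of each round, the current interval has length at least $6\zeta$. So every round $t$ of block $i$ satisfies
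\begin{equation}\label{eq:margin}
y_t=1\ \Longrightarrow\ p_t\le\xi_i-\zeta,\qquad y_t=0\ \Longrightarrow\ p_t\ge\xi_i+\zeta.
\end{equation}
Since $\xi_i\in I$, this implies $|y_t-p_t|\ge\frac12-\delta$.

Call a round $t$ of block $i$ \emph{protected} if either $y_t=1$ and $\xi_{i'}\ge\xi_i$ for all $i'\ge i$, or $y_t=0$ and $\xi_{i'}\le\xi_i$ for all $i'\ge i$. During block $i$, at most $k$ of the unfinished calls to $\mathsf{List}$ are in their first stage, because each of them has decreased the parameter $k$ by one. The $i$-th interval lies in the middle third of each such call. Every later interval lies in the outer third that one of these calls will choose. Their coins have not yet been tossed, and all of them point in any given direction with probability at least $2^{-k}$. Hence
\begin{equation}\label{eq:protected}
\Pr(t\text{ is protected}\mid\text{history through round }t)\ge2^{-k}.
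\end{equation}

Let $G=\lfloor L/2\rfloor$, so that $1/G\le\zeta$. For $j=0,\dots,G$, define
\[
\varphi_j(v)=(1-|Gv-j|)^+,\qquad c_j(t)=\sum_{s\le t}\varphi_j(p_s)(y_s-p_s).
\]
The functions $\varphi_j$ sum to one on $[0,1]$, and $\sum_j\pm\varphi_j\in\mathcal F_L$ for every choice of signs. Therefore
\begin{equation}\label{eq:hats}
F:=\sum_j|c_j(T)|\le T\cdot\CE_T^L(p).
\end{equation}

Split the size of each increment $c_j(t)-c_j(t-1)$ into two nonnegative parts: the distance moved toward zero, and the distance $a_j(t)$ moved away from zero. Both parts are nonzero only if $c_j$ changes sign. Let $A=\sum_{j,t}a_j(t)$, and let $U=\sum_t|y_t-p_t|$ be the total size of all increments. The total movement toward zero is $U-A$, so
\begin{equation}\label{eq:balance}
F=2A-U.
\end{equation}

Suppose that $t$ is a protected round of block $i$ with $y_t=1$ and $a_j(t)>0$. Then $c_j(t)\ge a_j(t)$. Also $\varphi_j(p_t)>0$, so $j/G<\xi_i$ by \eqref{eq:margin}. Any later round $s$ with $y_s=0$ has $p_s\ge\xi_i+\zeta$, and hence $\varphi_j(p_s)=0$. So $c_j$ never decreases after round $t$. The symmetric statement holds when $y_t=0$. Applying this to the first protected round with $a_j(t)>0$, we get
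\[
|c_j(T)|\ge\sum_{t}a_j(t)\,\ind{t\text{ is protected}}.
\]
The value $a_j(t)$ is determined by the history through round $t$. By \eqref{eq:protected} and \eqref{eq:balance},
\[
\E F\ge2^{-k}\,\E A=2^{-k-1}(\E F+\E U).
\]
Since $U\ge(\frac12-\delta)T$, it follows that $\E F\ge(\frac12-\delta)T/(2^{k+1}-1)=(1-2\delta)\rho_kT$. Together with \eqref{eq:hats}, this proves the theorem.\qed

\subsection{The optimal horizon}

\begin{corollary}\label{cor:main}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Statement \eqref{eq:main} holds for every $k\ge1$.
\item Fix $k\ge0$. If $L\to\infty$, $T/(\log L)^k\to\infty$ and $T/(\log L)^{k+1}\to0$, then $V(T,L)\to\rho_k$.
\item For any sequence $L_T\ge3$, we have $V(T,L_T)\to0$ if and only if $\log\log L_T=o(\log T)$.
\item Statement \eqref{eq:uniform} holds for all $\epsilon\le1/16$ and $L\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $d=B=\lfloor(\log L)/3\rfloor$ in Theorem~\ref{thm:lower}, so that $3^{d+B}\le L^{3/4}$. We find that for each $k\ge0$ there is $c_k>0$ such that, for every fixed $\delta$ and all large $L$,
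\begin{equation}\label{eq:plateau}
V(T,L)\ge(1-2\delta)\rho_k\qquad\text{for all }T\le c_k(\log L)^{k+1}.
\end{equation}
Part (a) follows from Theorem~\ref{thm:upper}(a) and from \eqref{eq:plateau} with $k-1$ in place of $k$. Part (b) follows from Theorem~\ref{thm:upper}(a) and \eqref{eq:plateau}; for $k=0$, the upper bound comes from the constant forecast $1/2$.

For (c), if $\log\log L_T=o(\log T)$, then $T/(\log L_T)^k\to\infty$ for every $k$, and Theorem~\ref{thm:upper}(a) applies. Otherwise, for some $k\ge1$ we have $\log L_T\ge T^{1/k}$ infinitely often. Then \eqref{eq:plateau} gives $V(T,L_T)\ge\rho_k/2$ infinitely often.

For (d), the upper bound is Theorem~\ref{thm:upper}(b), whose notation we keep. For the lower bound, take $\delta=1/4$ and $B=1$, with
\[
k=\lfloor\log_2(1/\epsilon)\rfloor-3,\qquad d=\lfloor\log_3(L/48)\rfloor.
\]
Then $1\le k=\Theta(\kappa)$ and $\rho_k/2>\epsilon$. If $R$ exceeds a large universal constant, then $d/k\ge\sqrt R$, and Theorem~\ref{thm:lower} gives $T_0>\binom dk\ge(d/k)^k\ge R^{k/2}$. For smaller $R$, it is enough to show that $T_0\ge1/(2\epsilon)$. This holds because the two possible values of $y_T$ change $\sum_t(y_t-p_t)$ by one, so the constant tests give $V(T,L)\ge1/(2T)$.
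\end{proof}

\subsection{Relationship to previous lower bounds}
For $k=0$, nature's strategy is the bisection form of the argument of \citet{oakes1985} and \citet{dawid1985}. The procedure $\mathsf{List}$ is a version of the oblivious sign-preservation construction of \citet{dagan2025}, and the idea of protecting an error by staying on one side of it is from \citet{qv2021}. Those papers face a forecaster with hidden randomness, so the errors that they protect come from sampling noise, and their normalized bounds tend to zero. In Game I, every round produces a residual of size about $1/2$ whose sign nature controls. Each round either creates error or repays it, and identity \eqref{eq:balance} turns the survival probability $2^{-k}$ into the constant $\rho_k$.

\section{Summary}\label{sec:summary}
We determined how the horizon of deterministic weak calibration depends on the Lipschitz constant. For fixed accuracy it is a power of $\log L$, where the previous bound was linear in $L$. The exponent increases by one each time the target error passes one of the values $1/(2^{k+2}-2)$. The upper bound keeps the cumulative errors sorted by sign, which forces nature to repay every error that it crosses.

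Three questions remain. (a) At the critical accuracy $\epsilon=\rho_k$, our results only place the horizon between the orders $(\log L)^k$ and $(\log L)^{k+1}$. (b) For $L=T^A$, we show that the minimax error decays polynomially in $T$, but we do not identify the exact exponent. (c) We do not treat forecasts that use covariates, or tests that depend on them.

\appendix
\section{Extension to classical calibration with narrow windows}\label{app:windows}
A \emph{$w$-local} forecaster announces a distribution supported on an interval of length at most $w$. Nature sees this distribution and the past, and chooses $y_t$ without seeing the judged forecast $q_t$ that is drawn from it. For this model and for Game II, define the horizon as the least $T_0$ such that some forecaster guarantees $\E\,\CE_T(q)\le\epsilon$ for all $T\ge T_0$ and all strategies of nature.

\begin{corollary}
Fix $k\ge1$ and $\epsilon\in(\rho_k,\rho_{k-1})$. As $w\to0$, the horizon is $\Theta_\epsilon((\log(1/w))^k)$, both in Game II and for $w$-local forecasters.
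\end{corollary}

\begin{proof}
\emph{Lower bound.} In either model, let $p_t$ be the left endpoint of the announced window, and let $L=w^{-1/2}$. By \eqref{eq:compare}, $\CE_T(q)\ge\CE_T^L(p)-(L+1)w$, and $(L+1)w\to0$. Nature sees $p_t$, so Theorem~\ref{thm:lower} applies. Use it with $k-1$ in place of $k$, a small fixed $\delta$, and $d=B=\lfloor(\log L)/3\rfloor$.

\emph{Upper bound in Game II.} Run Sorted-Cal with $N=\lceil1/w\rceil+1$, and choose $\rho,\gamma,H,m,\tau$ as in the proof of Theorem~\ref{thm:upper}(a). Lemma~\ref{lem:transfer} gives $\CE_T(q)\le\rho+5H\tau/T$, where $\rho<\epsilon$ and $\tau=O((\log(1/w))^k)$.

\emph{Upper bound for $w$-local forecasters.} We use randomized rounding, as in \citet{kf2004}. Let $G=\lceil1/w\rceil$ and $L=2G$, and fix $\epsilon'\in(\rho_k,\epsilon)$. Run the forecaster of Theorem~\ref{thm:upper}(a) for $(\epsilon',L)$ to obtain $p_t$. Draw $q_t=j/G$ with probability $\varphi_j(p_t)=(1-|Gp_t-j|)^+$, and define
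\[
X_j=\sum_{t\le T}\big(\ind{q_t=j/G}-\varphi_j(p_t)\big)(y_t-p_t).
\]
Since $|q_t-p_t|\le w$, the triangle inequality and \eqref{eq:hats} give
\[
\CE_T(q)\le\CE_T^L(p)+w+\|X\|_1/T.
\]
The vector $X$ is a sum of $T$ martingale differences, each with expected squared norm at most one. So $\E\|X\|_2\le\sqrt T$.

Let $T\ge10H\tau$, and take $H$ large enough that $\Delta>0$. The error in Lemma~\ref{lem:transfer} is nonnegative, so the number of completed epochs always satisfies $n\le(\rho T+5H\tau)/\Delta\le T/\Delta$. By the same lemma, $p_t$ takes at most $2(n+1)$ values, so $X$ has at most $4(T/\Delta+1)$ nonzero coordinates. The Cauchy--Schwarz inequality now gives
\[
\E\|X\|_1/T\le2\sqrt{1/\Delta+1/T}.
\]
In the proof of Theorem~\ref{thm:upper}(a), $\Delta\ge cH-3$, and $H$ may be any sufficiently large constant. Choose $H$ so that the last display is at most $(\epsilon-\epsilon')/2$. For $w\le(\epsilon-\epsilon')/2$, we then have $\E\,\CE_T(q)\le\epsilon$ whenever $T\ge C_\epsilon(\log(1/w))^k$.
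\end{proof}

\end{document}
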